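# Wasserstein Distributionally Robust Optimization in High Dimensions: The Limits of Variation Regularization

Claude

*Autonomous unpublished manuscript*

Gao, Chen and Kleywegt showed that Wasserstein distributionally robust optimization (DRO) with a small radius $\rho$ behaves like a penalty on the variation of the loss. We determine how far this approximation, or any substitute for it, can be pushed in dimension $d$. For convex 1-Lipschitz losses, Gaussian data and Wasserstein order $p>1$, the variation is accurate to first order if and only if $\rho\sqrt d\to0$. Once $\rho\sqrt d\gg\log d$, no regularizer that inspects the loss at polynomially many points does asymptotically better than a constant. We find the exact limiting trade-off between the number of inspected points and the error, for every $p$. For $p=\infty$, an error of $\eta\rho$ costs $\exp\{(\frac12-\sqrt{\eta(1-\eta)}+o(1))\rho\sqrt d\}$ points. For $p=2$ and budgets $N$ above an explicit threshold, the optimal error is asymptotic to $\frac{3-2\sqrt2}{8}\rho^2\sqrt d/\log N$. The lower bounds hide steep linear pieces beneath a cone, and a new search algorithm attains them.

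## 1. Introduction

Given the empirical distribution $\mathbb P_n$ of $n$ points in $\mathbb R^d$, Wasserstein DRO selects a loss from a family $\mathcal F$ by solving
$$\min_{f\in\mathcal F}\ \sup_{\mathbb P:\,W_p(\mathbb P,\mathbb P_n)\le\rho}\mathbb E_{\mathbb P}[f].\tag{P}$$
Gao, Chen and Kleywegt [7] compare it with
$$\min_{f\in\mathcal F}\ \mathbb E_{\mathbb P_n}[f]+\rho\,\mathcal V(f),\tag{V}$$
where the **variation** $\mathcal V(f)$ is an empirical norm of $\nabla f$. For $p>1$, radii of order $n^{-1/2}$ and many piecewise smooth losses, they prove that the two objectives differ by $O(\rho^{2\wedge p})$. This is attractive because (V) needs one gradient per data point, whereas (P) contains a global maximization around each point.

The constants in this remainder depend on the loss family, and through it on the dimension. Up to what radius does the approximation survive when $d$ is large? Could a better regularizer, built from higher derivatives, gradient ascent or random smoothing, go further? We answer both questions for convex Lipschitz losses and Gaussian data. The lower bounds apply a fortiori to larger classes of losses.

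(I) The variation approximates the robust loss within $o(\rho)$, for all such losses, exactly when $\rho\sqrt d\to0$ (Theorem 1). Under the radius rule $\rho=\rho_0/\sqrt n$ of [7], this means $d=o(n)$.

(II) Our main result concerns *all* regularizers that inspect the loss at $N$ adaptively chosen points. Their minimax error is $(\Psi_p(k)+o(1))\rho$, where $k=2\log N/(\rho\sqrt d)$ and $\Psi_p$ is explicit (Theorem 2). In particular, a polynomial budget extends the range of admissible radii by a factor $\log d$ and no more.

(III) The matching upper bound rests on a sandwich theorem for maximizing a convex function over a ball with a randomly perturbed center (Theorem 3). For bounded $\rho$, about $e^{\rho\sqrt d/2}$ function values determine the maximum to high accuracy, and the constant $1/2$ is optimal.

### 1.1. Related work

The closest results are the expansions in [7] and in Bartl et al. [2]. They fix the loss family and let the radius shrink. For $p=1$ and convex losses, the robust loss equals a Lipschitz-regularized loss exactly [10]. The role of the dimension has been studied for the size of the first-order term [14] and for robust linear regression [1].

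On the algorithmic side, Sinha et al. [15] show that a penalized form of (P) is tractable for smooth losses and small perturbations, and that the inner problem is NP-hard for ReLU networks. Chen et al. [4] treat maxima of concave pieces, given an oracle for each piece. We assume neither smoothness nor a bound on the number of pieces.

Exponential query lower bounds are known for the radii of a convex body [3] and for Euclidean evasion of convex classifiers [12]. There the center is placed in the worst position. Głuch and Urbanke [8] bound the query complexity of attacks on certain learned classifiers. In our problem the loss is fixed before the data are drawn, and the exponent becomes $\rho\sqrt d$ rather than $d$. We are not aware of earlier matching bounds in this setting.

Several ideas are borrowed. The hard losses are functional relatives of Nazarov's random polytopes [11] and of the hidden-cap arguments in [3]. The tail estimate uses the Maurey–Pisier rotation [13]. The search combines elimination of candidates, as in the halving algorithm [9], with the Gaussian observation process of stochastic localization [5, 6].

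Section 2 sets up the model, Section 3 states the results, and Section 4 works out consequences. Section 5 concludes, and the Appendices contain the proofs.

## 2. The Wasserstein Regularizer and Its Surrogates

Let $d\ge4$, let $p\in[1,\infty]$ have conjugate exponent $q$, and equip $\mathbb R^d$ with the Euclidean norm. Write $\mathcal C$ for the set of convex 1-Lipschitz functions on $\mathbb R^d$. The points $z_1,\dots,z_n$ are drawn independently from $\mathbb P_{\rm true}$. Following [7], define the *Wasserstein regularizer* and, for $p>1$, the *variation* by
$$\mathcal R_p(\rho;f):=\sup_{W_p(\mathbb P,\mathbb P_n)\le\rho}\mathbb E_{\mathbb P}[f]-\mathbb E_{\mathbb P_n}[f],\qquad \mathcal V_q(f):=\big(\mathbb E_{\mathbb P_n}\|\nabla f\|^q\big)^{1/q}.$$
Put $G_f(\delta,z):=\max_{\|x\|\le\delta}f(z+x)-f(z)$. Then
$$\mathcal R_p(\rho;f)=\sup\big\{\mathbb E[G_f(\Delta,Z)]:\ Z\sim\mathbb P_n,\ \Delta\ge0,\ \|\Delta\|_{L^p}\le\rho\big\},\tag{1}$$
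where the supremum is over joint laws of $(Z,\Delta)$. Indeed, a coupling $(Z,\tilde Z)$ gives $\Delta=\|\tilde Z-Z\|$. Conversely, $Z$ can be moved to a maximizer of $f$ within distance $\Delta$.

For $f\in\mathcal C$, the function $G_f(\cdot,z)$ is convex, nondecreasing and 1-Lipschitz. At points of differentiability, $\delta\|\nabla f(z)\|\le G_f(\delta,z)\le\delta$. Hence $0\le\mathcal R_p\le\rho$, and $\mathcal R_p\ge\rho\mathcal V_q$ almost surely if $\mathbb P_{\rm true}$ has a density.

**Definition 1 (Surrogate).** A *query* at $y\in\mathbb R^d$ returns the germ of $f$ at $y$, which includes its value, subgradients and all existing derivatives. A *surrogate with budget $N$* is a randomized procedure that sees the data, makes at most $N$ adaptive queries anywhere in $\mathbb R^d$, and outputs a number $\widehat{\mathcal R}(f)$. The *minimax error* is
$$\mathcal E_p(N):=\inf_{\widehat{\mathcal R}}\ \sup_{f\in\mathcal C}\ \mathbb E\big|\widehat{\mathcal R}(f)-\mathcal R_p(\rho;f)\big|,$$
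with the expectation taken over the data and the procedure. ◇

The variation penalty is a surrogate with budget $n$. The constant $\rho/2$ has budget zero and error at most $\rho/2$.

**Notation.** Throughout, $\tau:=\rho\sqrt d$, and $\gamma_d$ is the standard Gaussian measure. We write $\wedge$ and $\vee$ for minimum and maximum. For $a$ uniform on the unit sphere and a fixed unit vector $v$, let $\mathsf c(b):=\Pr\{\langle a,v\rangle\ge b\}$.

## 3. Limits of Variation Regularization

### 3.1. The Range of the Variation

**Theorem 1 (Critical radius).** *Let $p\in(1,\infty]$ and $\mathbb P_{\rm true}=\gamma_d$. There is $c>0$, depending only on $p$, such that for all $n$, $d$ and $\rho>0$,*
$$c\,\rho\,(1\wedge\tau)\ \le\ \sup_{f\in\mathcal C}\mathbb E\big|\mathcal R_p(\rho;f)-\rho\mathcal V_q(f)\big|\ \le\ 3\rho\,(1\wedge\tau)^{\frac{p-1}{p+1}},$$
*where the exponent is $1$ for $p=\infty$.*

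Thus the remainder is $o(\rho)$ if and only if $\tau\to0$. The losses in the lower bound have $\|\nabla f\|\in\{\frac12,1\}$ almost everywhere. They therefore satisfy the non-degeneracy condition in [7, Assumption 4] with absolute constants.

### 3.2. Arbitrary Surrogates

#### 3.2.1. A Motivating Example

**Example 1 (Hidden facets).** Let $b\in(0,1)$ and $L>0$, and let $a_1,\dots,a_J$ be independent uniform unit vectors. Consider
$$f_0(z)=b\,(\|z\|\vee L),\qquad f_1(z)=f_0(z)\vee\max_{j\le J}\langle a_j,z\rangle.\tag{2}$$
The following calculation is made rigorous in Appendix EC.2. Take $L=1$, and choose $J$ so that at a typical data point the highest linear piece lies about $\omega\rho$ below $f_0$. A move of length $\rho$ then gains $b\rho$ under $f_0$ and about $(1-\omega)\rho$ under $f_1$.

However, a query sees a linear piece with probability only about $\exp(-\omega\tau b/(1-b^2))$. So $e^{k\tau/2}$ queries cannot separate the two losses if $\omega>k(1-b^2)/(2b)$. For $k<1$, the best choice of $b$ leaves an undetected gap of $(1-\sqrt{2k-k^2})\rho$.

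When $p<\infty$, the adversary can also move a fraction $t^{-p}$ of the data by $t\rho$. A larger flat region $\{\|z\|\le L\}$ exploits this. ♣

#### 3.2.2. The Exact Trade-off

For $k>0$, define
$$\psi_k(t):=\begin{cases}0,&0\le t\le k,\\ t-\sqrt{2kt-k^2},&t>k,\end{cases}\qquad \Psi_p(k):=\begin{cases}\frac12\sup_{t\ge1}t^{-p}\psi_k(t),&p<\infty,\\[2pt] \frac12\psi_k(1),&p=\infty.\end{cases}$$
We have $\Psi_1\equiv\frac12$. For $1<p<\infty$ the supremum is attained, since $t^{-p}\psi_k(t)\le t^{1-p}$. For every $p>1$, the function $\Psi_p$ is continuous and decreases from $\frac12$ to $0$, strictly as long as it is positive.

**Theorem 2 (Minimax error).** *Fix $p\in[1,\infty]$ and $k>0$.*

(I) *Let $\mathbb P_{\rm true}=\gamma_d$. Consider a sequence of problems with $n\to\infty$, $\rho\to0$ and $\tau\to\infty$; for $p=\infty$ it suffices that $\tau\to\infty$ and $\rho=o(\sqrt d)$. If $\log N\le(k/2+o(1))\tau$, then*
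$$\liminf\ \mathcal E_p(N)/\rho\ \ge\ \Psi_p(k).$$

(II) *Let $\mathbb P_{\rm true}=\mu*\gamma_d$ for an arbitrary distribution $\mu$. For every $\varepsilon>0$ there is $C=C(p,\varepsilon)$ such that, for all $n$, $d$ and $\rho\in[1/d,\sqrt d]$,*
$$N\ge(nd)^C\exp(k\tau/2+C\rho^2)\quad\Longrightarrow\quad\mathcal E_p(N)\le(\Psi_p(k)+\varepsilon)\rho.$$
*The surrogate uses only function values and does not depend on $\mu$.*

(III) *In the setting of* (I)*, if $\log(nd)=o(\tau)$ and $\log N\sim k\tau/2$, then*
$$\mathcal E_p(N)/\rho\ \longrightarrow\ \Psi_p(k).$$

Thus derivatives of any order do not improve the exponent. In the setting of (I), a budget with $\log N=o(\tau)$ has error $(\frac12-o(1))\rho$, as one sees by letting $k\downarrow0$. This is the error of ignoring the loss altogether.

### 3.3. A Sandwich Theorem

Theorem 2(II) follows from a statement about a single data point.

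**Theorem 3 (Sandwich).** *There is an absolute constant $C$ with the following property. Let $0<r\le\delta$ and $\zeta\in(0,\frac12]$. There is a randomized algorithm which, given $z$, evaluates $f$ at no more than*
$$\Big(\frac{d(1+\delta)}{\zeta}\Big)^{C}\exp\Big(\frac{\sqrt d}{2}\big(\delta-\sqrt{\delta^2-r^2}\big)+\delta^2\Big)$$
*points and returns a number $\widehat G$. For every $f\in\mathcal C$ and $x_0\in\mathbb R^d$, if $z\sim N(x_0,I_d)$, then with probability at least $1-\zeta$,*
$$G_f(r,z)-\zeta\ \le\ \widehat G\ \le\ G_f(\delta,z).$$

The proof has two parts. First, consider a superlevel set of $f$ at distance at least $\delta$ from a random point. At each scale, a Gaussian probe hits it only a controlled factor more often than it would hit a half-space at distance $r$. Second, a superlevel set within distance $r$ contains such a half-space, by convexity. An adaptive search separates the two cases at a cost equal to that factor, up to a polynomial.

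**Remark 1.** The leading exponent is optimal for every fixed ratio $r/\delta$, when $\delta\sqrt d\to\infty$, $\delta=o(\sqrt d)$ and $\zeta=o(1\wedge\delta)$. Indeed, $\widehat G+(\delta-r)/2$, clipped to $[0,\delta]$, is a surrogate for $n=1$, $p=\infty$ and $\rho=\delta$. Its error is at most $(\Psi_\infty(k)+o(1))\delta$ with $k=1-\sqrt{1-r^2/\delta^2}$. A smaller exponent would contradict Theorem 2(I).

## 4. Applications

In this section $\mathbb P_{\rm true}=\gamma_d$.

### 4.1. The Root-$n$ Radius

**Example 2.** Let $p>1$ and $\rho=\rho_0/\sqrt n$ with $n\to\infty$, so that $\tau=\rho_0\sqrt{d/n}$. There are three regimes.

- If $d=o(n)$, the variation has error $o(\rho)$.
- If $d/\log^2d\lesssim n\lesssim d$, the variation has error of order $\rho$. For each fixed $\varepsilon>0$, some surrogate with polynomial budget has error at most $\varepsilon\rho$.
- If $n=o(d/\log^2d)$, every surrogate with polynomial budget has error at least $(\frac12-o(1))\rho$.

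For $p=2$, the ratio $\psi_k(t)/t^2$ is maximal at $t=(2+\sqrt2)k$, where it equals $(3-2\sqrt2)/(2k)$. In the third regime, if $2\log N/\tau$ tends to a finite limit $k\ge1-1/\sqrt2$, then
$$\mathcal E_2(N)\sim\frac{3-2\sqrt2}{8}\cdot\frac{\rho_0^2\sqrt d}{n\log N}.$$
Here the $O(1/n)$ remainder of [7] necessarily carries a factor $\sqrt d$, which additional queries reduce only logarithmically. ♣

### 4.2. Adversarial Risk and the Choice of Wasserstein Order

**Example 3.** Fix $\eta\in(0,\frac12)$ and $p>1$, and let $N_p(\eta)$ be the least budget with $\mathcal E_p\le\eta\rho$. Put $\chi(x)=\frac12-\sqrt{x(1-x)}$ for $x\le\frac12$ and $\chi(x)=0$ otherwise. The inequality $\psi_k(t)\le2xt$ is equivalent to $k/2\ge t\chi(x)$. For sequences $(n,d,\rho)$ as in Theorem 2(III), it follows that
$$\frac{\log N_p(\eta)}{\rho\sqrt d}\longrightarrow\begin{cases}\frac12-\sqrt{\eta(1-\eta)},&p=\infty,\\[2pt] \max_{t\ge1}\,t\,\chi(\eta t^{p-1}),&1<p<\infty.\end{cases}$$
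For adversarial risk, which is the case $p=\infty$, the limit stays below $\frac12$ however small $\eta$ is. For finite $p$ it grows like $\eta^{-1/(p-1)}$. This gives a computational counterpart to the comparison of Wasserstein orders in [7, Remark 1]. ♣

## 5. Conclusion

For convex Lipschitz losses and Gaussian data, variation regularization is valid up to radius $d^{-1/2}$. No surrogate with polynomial budget gains more than a logarithmic factor. Beyond that range, $\Psi_p$ gives the exact price of accuracy.

Our upper bounds count queries rather than running time, and they concern a loss fixed independently of the data. The lower bounds do not restrict methods that use an explicit formula for the loss. Whether the optimal exponent can also be attained in running time remains open.

# Proofs of Statements

## Appendix EC.1: Proofs for Section 3.1

**Lemma EC.1.** *For $0<\epsilon\le b<1$,*
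$$\log\frac{\mathsf c(b-\epsilon)}{\mathsf c(b)}\ge(d-3)\,\epsilon\,\frac{b-\epsilon}{1-(b-\epsilon)^2}.$$

*Proof.* The density of $\langle a,v\rangle$ is proportional to $(1-s^2)^{(d-3)/2}$. Its negative logarithmic derivative $(d-3)s/(1-s^2)$ is increasing. Compare the density at $s-\epsilon$ and at $s$, and integrate over $s\in[b,1)$. □

Put $D_f(\delta,z):=G_f(\delta,z)-\delta\|\nabla f(z)\|$. By convexity in $\delta$, the ratio $D_f(\delta,z)/\delta\in[0,1]$ is nondecreasing.

**Lemma EC.2.** *For $f\in\mathcal C$ and $\delta>0$, we have $\mathbb E_{\gamma_d}[D_f(\delta,z)]\le2\delta^2\sqrt d$.*

*Proof.* We may assume $\delta\sqrt d\le1$. The function $f$ is a locally uniform limit of finite maxima of its affine minorants, and their gradients converge almost everywhere. By bounded convergence, we may therefore take $f(z)=\max_j(\langle a_j,z\rangle+b_j)$ with finitely many distinct $a_j$ of norm at most one. Then
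$$f(z)+G_f(t,z)=\max_j\big(\langle a_j,z\rangle+b_j+t\|a_j\|\big).$$
Let $K_j(t)$ be the set where index $j$ attains this maximum, and let $\nu_j$ be a unit vector with $\langle a_j,\nu_j\rangle=\|a_j\|$. For $z\in K_j(t)$ and every $i$,
$$\langle a_i,z+t\nu_j\rangle+b_i\le\langle a_i,z\rangle+b_i+t\|a_i\|\le\langle a_j,z+t\nu_j\rangle+b_j.$$
Thus $K_j(t)+t\nu_j\subset K_j(0)$, which gives $\gamma_d(K_j(t))\le\int_{K_j(0)}e^{t\|y\|}d\gamma_d(y)$. Consequently,
$$\mathbb E[D_f(\delta,z)]=\int_0^\delta\sum_j\|a_j\|\big(\gamma_d(K_j(t))-\gamma_d(K_j(0))\big)dt\le\int_0^\delta\big(\mathbb Ee^{t\|z\|}-1\big)dt.$$
By Gaussian concentration, $\mathbb Ee^{t\|z\|}\le e^{t\sqrt d+t^2/2}\le1+4t\sqrt d$ whenever $t\sqrt d\le1$. Integrating proves the lemma. □

*Proof of Theorem 1.* For the upper bound we may assume $\tau\le1$. The case $p=\infty$ is Lemma EC.2. For $p<\infty$ and $M>0$, split (1) according to whether $\Delta\le M\rho$. Hölder's inequality gives
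$$\mathcal R_p-\rho\mathcal V_q\le\sup_\Delta\mathbb E[D_f(\Delta,Z)]\le\rho\Big(\mathbb E_{\mathbb P_n}\frac{D_f(M\rho,z)}{M\rho}\Big)^{1/q}+\rho M^{1-p}.$$
The expectation of the right side is at most $\rho(2M\tau)^{1/q}+\rho M^{1-p}$. Take $M=\tau^{-1/(p+1)}$.

For the lower bound, let $f$ be the loss $f_1$ in (2) with $b=\frac12$, $L=0$ and $J=\lfloor1/(2\mathsf c(\frac12))\rfloor$. Then $J\mathsf c(\frac12)\in[\frac14,\frac12]$. The displacement $\Delta=\rho(\|\nabla f(Z)\|/\mathcal V_q)^{q-1}$ is feasible in (1) and is at least $\delta:=2^{1-q}\rho$. Hence
$$\mathcal R_p-\rho\mathcal V_q\ge\mathbb E_{\mathbb P_n}[D_f(\delta,z)].$$

Let $\epsilon=(1\wedge\delta\sqrt d)/(8d)$, and fix $z$ with $0<\|z\|\le2\sqrt d$. If $\max_j\langle a_j,z\rangle/\|z\|\in[\frac12-\epsilon,\frac12)$, then $D_f(\delta,z)\ge\delta/2-\epsilon\|z\|\ge\delta/4$. By Lemma EC.1,
$$\beta:=\mathsf c(\tfrac12-\epsilon)-\mathsf c(\tfrac12)\ge\mathsf c(\tfrac12)\,d\epsilon/16.$$
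So this event has probability
$$(1-\mathsf c(\tfrac12))^J-(1-\mathsf c(\tfrac12)-\beta)^J\ge\tfrac12(1-e^{-J\beta})\ge d\epsilon/256.$$
Since $\gamma_d\{\|z\|\le2\sqrt d\}\ge\frac34$, the lower bound holds on average over the $a_j$, and therefore for some choice of them. □

## Appendix EC.2: Proof of Theorem 2(I)

The assumptions imply $d\to\infty$ and $\tau=o(d)$. First let $p>1$. We may assume $\Psi_p(k)>0$.

*Parameters.* Fix $t\ge1$ with $t>k$, taking $t=1$ if $p=\infty$. Put $m=t^{-p}$, with $m=1$ if $t=1$. Fix
$$b=\sqrt{\frac{k}{2t-k}}\in(0,1),\qquad\omega>\frac{k(1-b^2)}{2b},$$
and set $\epsilon=\omega\rho/\sqrt d\to0$ and $J=\lceil\tau/\mathsf c(b-\epsilon)\rceil$. If $t>1$, choose $L$ with $\gamma_d\{\|z\|>L\}=m$. If $t=1$, take $L=1$. Let $f_0,f_1\in\mathcal C$ be as in (2), with the $a_j$ independent of the data.

*The losses are indistinguishable.* For fixed $y$, the germs of $f_0$ and $f_1$ at $y$ agree unless $\langle a_j,y\rangle\ge f_0(y)$ for some $j$. By Lemma EC.1, this has probability at most
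$$\pi:=J\mathsf c(b)\le2\tau\exp\Big(-\Big(\frac{\omega b}{1-b^2}-o(1)\Big)\tau\Big).$$
The choice of $\omega$ gives $(N+1)\pi\to0$. Run a surrogate on both losses with the same data and random seed. Its queries on $f_0$ are independent of the $a_j$, so the two runs coincide with probability $1-o(1)$. By the triangle inequality, whenever $\mathcal R_p(\rho;f_1)-\mathcal R_p(\rho;f_0)\ge(\Gamma-o_P(1))\rho$ for a constant $\Gamma$, we have
$$\liminf\mathcal E_p(N)/\rho\ge\Gamma/2.\tag{EC.1}$$

*The regularizer of $f_0$.* If $t=1$, then $\mathcal R_p(\rho;f_0)\le b\rho=bmt\rho$. If $t>1$, use $G_{f_0}(\delta,z)\le b\delta\,1\{\|z\|+\delta>L\}$ and split (1) at $\Delta=\sqrt\rho$. This gives
$$\mathcal R_p(\rho;f_0)/\rho\le b\,\mathbb P_n\{\|z\|>L-\sqrt\rho\}^{1/q}+\rho^{(p-1)/2}.$$
The density of $\|z\|$ is bounded uniformly in $d$, while $n\to\infty$ and $\rho\to0$. So the right side tends in probability to $bm^{1/q}=bmt$.

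*The regularizer of $f_1$.* Call $z_i$ *good* if
$$L<\|z_i\|\le(1+d^{-1/4})\sqrt d\quad\text{and}\quad b-\epsilon\le\max_j\frac{\langle a_j,z_i\rangle}{\|z_i\|}<b.$$
The second condition fails with probability at most $e^{-\tau}+\pi$. The upper bound on $\|z_i\|$ fails with probability $o(1)$. Also $\mathbb P_n\{\|z\|>L\}\to m$ in probability, which for $t=1$ needs no condition on $n$. By Markov's inequality, the fraction $m_n$ of good points tends to $m$ in probability.

Move each good point a distance $\rho m_n^{-1/p}=(t+o_P(1))\rho$ along its best $a_j$. This is feasible, and each such point gains at least that distance minus $\epsilon\|z_i\|$. Hence
$$\mathcal R_p(\rho;f_1)/\rho\ge m(t-\omega)-o_P(1).$$

So (EC.1) holds with $\Gamma=m(t(1-b)-\omega)$. As $\omega\downarrow k(1-b^2)/(2b)$,
$$\Gamma\to m\Big(t-b\big(t-\tfrac k2\big)-\frac{k}{2b}\Big)=m\,\psi_k(t).$$
Taking the supremum over $t$ proves the claim for $p>1$.

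For $p=1$, take $J=L=1$ and any fixed $b\in(0,1)$. Lemma EC.1 with $\epsilon=b/2$ gives $\mathsf c(b)\le e^{-(d-3)b^2/4}$. Since $\log N=o(d)$, the losses are again indistinguishable. We have $\mathcal R_1(\rho;f_0)\le b\rho$. Moving mass $\rho/\delta$ a distance $\delta\to\infty$ along $a_1$ shows that $\mathcal R_1(\rho;f_1)=\rho$. Apply (EC.1) and let $b\downarrow0$. □

## Appendix EC.3: Proofs for Section 3.3

### EC.3.1. A Tail Bound at Every Scale

**Lemma EC.3.** *Let $F\subset\mathbb R^d$ be closed, and let $\xi,g$ be independent standard Gaussian vectors. For $0<r\le\delta$ and $L,\sigma>0$,*
$$\Pr\{\|\xi\|\le L,\ \operatorname{dist}(\xi,F)\ge\delta,\ \xi+\sigma g\in F\}\le A_0\,e^{-r^2/(2\sigma^2)},$$
*where $A_0:=\exp\big(\frac L2(\delta-\sqrt{\delta^2-r^2})+\frac{\delta^2}2\big)$.*

*Proof.* Assume $F\neq\varnothing$. Put $\lambda=\sqrt{1+\sigma^2}$, $\theta=\arctan\sigma$ and $\xi_t=\xi\cos t+g\sin t$. For each $t$, the vectors $\xi_t$ and $\dot\xi_t$ are independent standard Gaussians. For a smooth $\lambda$-Lipschitz function $\phi$ and $s\in\mathbb R$, Jensen's inequality gives
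$$\mathbb Ee^{s(\phi(\xi_0)-\phi(\xi_\theta))}\le\frac1\theta\int_0^\theta\mathbb Ee^{-s\theta\langle\nabla\phi(\xi_t),\dot\xi_t\rangle}dt\le e^{s^2\lambda^2\theta^2/2}.$$
By mollification, the resulting bound also holds for $\phi(y)=\operatorname{dist}(\lambda y,F)$.

Let $w=\sigma^2L/2$. On the event in question, $\phi(\xi_\theta)=0$ and $\phi(\xi_0)\ge\delta-(\lambda-1)L\ge\delta-w$. Since $\theta\le\sigma$, we have $(\lambda\theta)^{-2}\ge\sigma^{-2}-1$. Chernoff's bound shows that the event has probability at most
$$\exp\Big(\frac{\delta^2}2-\frac{(\delta-w)_+^2}{2\sigma^2}\Big).$$
For $w\le\delta$, the arithmetic–geometric mean inequality gives
$$\frac{r^2-(\delta-w)_+^2}{2\sigma^2}=\frac L4\Big(2\delta-w-\frac{\delta^2-r^2}{w}\Big)\le\frac L2\big(\delta-\sqrt{\delta^2-r^2}\big).$$
For $w>\delta$ the left side equals $Lr^2/(4w)$, which is less than its value at $w=\delta$. □

### EC.3.2. Searching for a Half-Space

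**Lemma EC.4.** *Let $r>0$ and $\epsilon\in(0,1)$, and let $U_0$ be an $\epsilon$-separated set of unit vectors. There is a set $\Sigma\subset(0,\infty)$ with $|\Sigma|\le(d/\epsilon)^C$, where $C$ is absolute, such that the following holds. For all $A\ge1$ and $\beta\in(0,1)$, some randomized test makes at most $A(d/\epsilon)^C\log(e/\beta)$ membership queries to a Borel set $E$ and has these properties.*

(a) *If $E\supset\{x:\langle u,x\rangle\ge r,\ \|x\|\le8r\sqrt d\}$ for some $u\in U_0$, it always accepts.*

(b) *If $E\cap rU_0=\varnothing$ and $\gamma_d\{g:\sigma g\in E\}\le Ae^{-r^2/(2\sigma^2)}$ for all $\sigma\in\Sigma$, it rejects with probability at least $1-\beta$.*

*Proof.* By volume comparison, $|U_0|\le(3/\epsilon)^d$. Set
$$H=\big\lceil32\epsilon^{-2}\log\big(10(3/\epsilon)^d\big)\big\rceil,\quad B=100AH^{3/2},\quad B'=10e^4HB,\quad\alpha=\frac1{10HB'}.$$
Let $\Sigma$ consist of the numbers $r\sqrt j/i$ for integers $1\le j\le H$ and $1\le i\le4H\sqrt d$.

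*The test.* Maintain a set $U$ of candidates, initially $U_0$. As soon as $|U|<2B$, query every point of $rU$, accept if one of them lies in $E$, and reject otherwise. While $|U|\ge2B$, perform the following round.

Draw $u$ uniformly from $U$, and independent standard Gaussian vectors $g_1,\dots,g_H$. For $0\le j\le H$ put
$$w_j=ju+g_1+\dots+g_j,\qquad\ell_j=\frac1{|U|}\sum_{v\in U}e^{\langle v,w_j\rangle-j/2},\qquad X_j=\langle u,w_j\rangle-\frac j2-\log\ell_j.$$
Let $T$ be the first $j$ with $X_j\ge\log B$. Since $X_0=0$, we have $T\ge1$. Put $I=\lfloor\langle u,w_T\rangle\rfloor$ and $x=rw_T/I$. If $T$ exists, $I\ge1$ and $\|x\|\le8r\sqrt d$, query $x$. If the answer is $x\notin E$, delete from $U$ every $v$ with $\langle v,x\rangle\ge r$.

If $|U|\ge2B$ still holds after $K=\lceil\frac{5}{2\alpha}\log((3/\epsilon)^d/\beta)\rceil$ rounds, accept. The test makes at most $K+2B$ queries, which is within the stated bound.

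In case (a), the distinguished vector is never deleted, and its multiple by $r$ lies in $E$. So the test accepts.

*Progress in case* (b). Condition on $U$ at the start of a round. We use two facts.

- $\ell_j$ is the likelihood ratio of $(w_1,\dots,w_j)$, and also of $w_j$ alone, against a Gaussian walk without drift.
- $e^{X_j}$ is the posterior density of $u$ given $w_j$, relative to the uniform distribution on $U$.

Each of the following six events has probability at most $1/10$.

1. *$T$ does not exist.* For $v\ne u$, conditionally on $u$, the variable $\langle v-u,w_H\rangle$ is normal with mean $-H\|v-u\|^2/2$ and variance $H\|v-u\|^2$. Outside an event of probability $|U|e^{-H\epsilon^2/32}\le1/10$, all these variables are at most $-H\epsilon^2/4$. In that case $e^{-X_H}\le2/|U|\le1/B$, so $T$ exists.

2. *$\ell_j<1/10$ for some $j$.* The process $1/\ell_j$ is a nonnegative martingale of mean one in the filtration of $(w_j)$. Apply the maximal inequality.

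3. *$\|w_j-ju\|>j\sqrt{10d}$ for some $j\ge1$.* Apply Doob's inequality to the squared norm of the reverse martingale $(g_1+\dots+g_j)/j$, using $\mathbb E\|g_1\|^2=d$.

4. *For some pair $(i,j)$ in the definition of $\Sigma$, both $rw_j/i\in E$ and $\ell_j\le e^{i+1-j/2}/B$.* Change measure to $N(0,jI_d)$ and use (b) with $\sigma=r\sqrt j/i$. The probability is at most
$$\sum_{i,j}\frac{e^{i+1-j/2}}{B}\,Ae^{-i^2/(2j)}=\frac{eA}{B}\sum_{i,j}e^{-(i-j)^2/(2j)}\le\frac{eAH(1+\sqrt{2\pi H})}{B}\le\frac1{10}.$$

5. *$X_j-X_{j-1}>\log(10e^4H)$ for some $j$.* Let $\pi_{j-1}(v)\propto e^{\langle v,w_{j-1}\rangle}$ be the posterior on $U$, with mean $\bar v$. By Jensen's inequality,
$$X_j-X_{j-1}=-\log\sum_{v\in U}\pi_{j-1}(v)e^{\langle v-u,u+g_j\rangle}\le\langle u-\bar v,u+g_j\rangle.$$
Since $\|u-\bar v\|\le2$ and $g_j$ is independent of $(u,\bar v)$, we get $\mathbb Ee^{X_j-X_{j-1}}\le e^4$. Apply Markov's inequality and sum over $j$.

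6. *For some $j\ge1$, $e^{X_j}\le B'$ and fewer than $\alpha|U|$ vectors $v\in U$ satisfy $\langle v,w_j\rangle\ge\langle u,w_j\rangle$.* Given $w_j$, at most $\alpha|U|$ values of $u$ have the second property. Each value with the first property has posterior probability at most $B'/|U|$. The total probability is at most $H\alpha B'=1/10$.

Suppose none of these events occurs. By 1 and 2,
$$\langle u,w_T\rangle\ge T/2+\log(B/10)\ge T/2+1,$$
so $I\ge1$ and $I\ge T/2$. By 3, $\|w_T\|\le4T\sqrt d$. Hence $\|x\|\le8r\sqrt d$ and $I\le4H\sqrt d$, and the query is made. The definition of $T$ gives $\ell_T\le e^{I+1-T/2}/B$, so $x\notin E$ by 4. By 5, $e^{X_T}\le B'$. By 6, at least $\alpha|U|$ candidates then satisfy $\langle v,w_T\rangle\ge I$, and all of them are deleted.

Each round thus multiplies the expected size of $U$ by at most $1-2\alpha/5$. The probability that $|U|\ge2B$ after $K$ rounds is at most $|U_0|e^{-2\alpha K/5}\le\beta$. Otherwise the test rejects, because $E\cap rU_0=\varnothing$. □

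### EC.3.3. Proof of Theorem 3

Put
$$h=\frac\zeta2,\qquad\epsilon=\frac12\wedge\frac{h}{8r\sqrt d},\qquad L=\sqrt d+\sqrt{2\log(3/\zeta)},\qquad m=\frac{2L+\delta}{h}+3.$$
Let $U_0$ be a maximal $\epsilon$-separated subset of the unit sphere. Take $\Sigma$ from Lemma EC.4 and $A_0$ from Lemma EC.3. Set $A=3A_0m|\Sigma|/\zeta$ and $\beta=\zeta/(3m)$.

For each level $s\in h\mathbb Z\cap[f(z)-2h,f(z)+\delta]$, run the test of Lemma EC.4 on
$$E_s=\{x:f(z+x)\ge s\}.$$
Return the largest accepted level minus $f(z)$. There are at most $m$ tests. The query bound follows from
$$A_0\le(3/\zeta)^{1/4}\exp\Big(\frac{\sqrt d}2\big(\delta-\sqrt{\delta^2-r^2}\big)+\delta^2\Big).$$

*Lower inequality.* By convexity, $f$ attains its maximum over the ball of radius $r$ about $z$ at some $z+ru^*$ with $\|u^*\|=1$. Any subgradient there lies in the normal cone of the ball, so it is a nonnegative multiple of $u^*$. Thus $f(z+x)\ge f(z)+G_f(r,z)$ whenever $\langle u^*,x\rangle\ge r$.

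Choose $u\in U_0$ within $\epsilon$ of $u^*$. If $\langle u,x\rangle\ge r$ and $\|x\|\le8r\sqrt d$, then $\langle u^*,x\rangle\ge r-h$. Since $f$ is 1-Lipschitz, $f(z+x)\ge f(z)+G_f(r,z)-h$. By (a), every tested level up to this value is accepted. Hence $\widehat G\ge G_f(r,z)-2h$ always.

*Upper inequality.* Write $z=x_0+\xi$. With probability at least $1-\zeta/3$ we have $\|\xi\|\le L$. All tested levels then belong to the deterministic set
$$\Lambda=h\mathbb Z\cap[f(x_0)-L-2h,\ f(x_0)+L+\delta],\qquad|\Lambda|\le m.$$
Let $F_s=\{y:f(x_0+y)\ge s\}$, and call $s$ *high* if $s>f(z)+G_f(\delta,z)$. For a high level, $\operatorname{dist}(\xi,F_s)\ge\delta$ and $E_s\cap rU_0=\varnothing$. For fixed $s\in\Lambda$ and $\sigma\in\Sigma$, Lemma EC.3 and Markov's inequality give
$$\Pr\big\{\|\xi\|\le L,\ s\text{ is high},\ \gamma_d\{g:\sigma g\in E_s\}>Ae^{-r^2/(2\sigma^2)}\big\}\le A_0/A.$$
These probabilities sum to at most $\zeta/3$. Outside the exceptional events, every tested high level satisfies (b). All of them are then rejected, except with probability $m\beta=\zeta/3$. Thus $\widehat G\le G_f(\delta,z)$ with probability at least $1-\zeta$. □

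## Appendix EC.4: Proof of Theorem 2(II) and (III)

**Lemma EC.5.** *If $p>1$, $Y\ge0$ and $\|Y\|_{L^p}\le1$, then $\mathbb E[\psi_k(Y)]\le2\Psi_p(k)$.*

*Proof.* The function $\psi_k$ is nondecreasing and continuously differentiable. Monotonicity settles $p=\infty$. For $p<\infty$ let $\phi(v)=\psi_k(v^{1/p})$, so that $\phi'(t^p)=\psi_k'(t)/(pt^{p-1})$. For $t>k$ and $s=\sqrt{2t/k-1}$,
$$\frac{t\psi_k''(t)}{\psi_k'(t)}=\frac{s^2+1}{2s^2(s-1)}.$$
This decreases from $\infty$ to $0$ and crosses $p-1$ once. So $\phi$ is convex up to some $v_0>0$ and concave afterwards.

The ratio $\phi(v)/v$ is nondecreasing on $(0,v_0]$ and vanishes at infinity. It therefore has a maximizer $v_*\ge v_0$, at which $\phi'(v_*)=\phi(v_*)/v_*$. Let $\bar\phi(v)=v\phi(v_*)/v_*$ for $v\le v_*$, and $\bar\phi=\phi$ beyond $v_*$. This is a concave nondecreasing majorant of $\phi$. By Jensen's inequality,
$$\mathbb E[\phi(Y^p)]\le\bar\phi(1)\le\sup_{v\ge1}\phi(v)/v=2\Psi_p(k).\qquad\square$$

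*Proof of Theorem 2*(II). For $p=1$, output $\rho/2$. For $p>1$, assume $\varepsilon\le1$ and let $\eta=1/\lceil4/\varepsilon\rceil$. Choose a positive integer $M$ with $M^{1-p}\le\eta$, or $M=1$ if $p=\infty$.

For each data point $z_i$ and each $\delta\in\{\eta\rho,2\eta\rho,\dots,M\rho\}$, apply Theorem 3 with
$$r=\delta-\rho\,\psi_k(\delta/\rho),\qquad\zeta=\eta^2(1\wedge\rho)/(nM).$$
The theorem applies after conditioning on the center of $z_i$ drawn from $\mu$. The choice of $r$ gives $\delta-\sqrt{\delta^2-r^2}=\delta\wedge k\rho$. So the $nM/\eta$ runs use at most $(nd)^C\exp(k\tau/2+M^2\rho^2)$ evaluations, for some $C=C(p,\varepsilon)$.

With probability at least $1-\eta$, all runs succeed. Since $G_f(\cdot,z_i)$ is 1-Lipschitz, we then have
$$G_f(\delta,z_i)-\rho\,\psi_k(\delta/\rho)-\eta\rho\le\widehat G(\delta,z_i)\le G_f(\delta,z_i).$$
Set $\widehat G(0,\cdot)=0$. Let $R$ be the value of (1) with $\widehat G$ in place of $G_f$ and $\Delta$ restricted to $\{0,\eta\rho,\dots,M\rho\}$. On the success event, $R\le\mathcal R_p$.

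Conversely, round any feasible $\Delta$ down to the grid. The result $\Delta'$ is feasible, and
$$\mathbb E[\Delta-\Delta']\le\eta\rho+\mathbb E(\Delta-M\rho)_+\le2\eta\rho.$$
Lemma EC.5 with $Y=\Delta'/\rho$ now gives $R\ge\mathcal R_p-2\rho\Psi_p(k)-3\eta\rho$.

Output $R+\rho\Psi_p(k)$, clipped to $[0,\rho]$. Its error is at most $(\Psi_p(k)+3\eta)\rho$ on the success event and at most $\rho$ otherwise. The expected error is therefore at most $(\Psi_p(k)+\varepsilon)\rho$. □

*Proof of Theorem 2*(III). Both $\log(nd)$ and $\rho^2$ are $o(\tau)$. Hence (II) eventually applies with any fixed $k'<k$ and $\varepsilon>0$. Let $k'\uparrow k$ and $\varepsilon\downarrow0$, and combine with (I). □
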